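\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\def\T{\intercal}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\N{\mathsf{N}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{High dimensional scatter matrix estimation in every norm through contaminated elliptical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's normalization removes the effect of heavy tails from elliptical data, but in high dimensions it gives little protection against outliers. We show that both can be handled at once, in any prescribed norm. For every norm on symmetric matrices we construct a scatter estimator whose error, up to a scale factor, is the sum of two terms. The first is bounded in that norm by a constant times the risk of the sample covariance matrix on clean Gaussian data. The second has relative Frobenius norm of order $\eps+\sqrt{\log(1/\delta)/n}$, where $\eps$ is the fraction of adversarially replaced observations and $1-\delta$ is the confidence level. This holds whenever the last quantity is below an absolute constant, for every elliptical distribution with nonsingular scatter matrix and no atom at its unknown center. No condition on moments, dimension or spectrum is needed, and the order $\eps$ cannot be improved. As an application, consider $d\ge n$ variables with boundedly many pervasive factors and a well conditioned idiosyncratic matrix whose rows have $\ell_v$ sparsity $m_d$. The resulting POET estimator of the inverse scatter matrix has spectral error of order $\eps+m_d(\log d/n)^{(1-v)/2}$ when this is small. The rate is minimax under a growth restriction on $m_d$. The estimators take $\eps$ and $\delta$ as inputs, and we do not give a polynomial-time algorithm for them.

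{\it keywords}: Adversarial contamination; Elliptical distribution; High dimensional data; POET; Tyler's M-estimator.
\end{abstract}

\section{Introduction}
Large covariance and scatter matrices enter most multivariate procedures, and different procedures need them to be accurate in different norms. Principal component analysis relies on the spectral norm. Thresholding \citep{BL08} and constrained $\ell_1$ minimization (CLIME, \citealp{CLL11}) start from a pilot estimator that is accurate entry by entry. So does the Principal Orthogonal complEment Thresholding (POET) method of \citet{FLM13}, which removes a few pervasive factors before thresholding. For clean Gaussian data the sample covariance matrix serves all these purposes, and its risk is the natural benchmark for a robust substitute.

Elliptical distributions are the standard model for heavy tails in this setting. The M-estimator of \citet{Tyler87} is free of the radial distribution, and it attains the Gaussian rate in relative spectral norm when the sample size $n$ exceeds a multiple of the dimension $d$ \citep{FM20,LR25}. Regularized and thresholded versions were studied by \citet{GLN20} and \citet{RKN23}. For elliptical factor models, \citet{FLW18} showed that POET can be run on any entrywise accurate pilot. \citet{DZ24} built such a pilot by normalizing each observation with the length of its idiosyncratic part. \citet{XMWF25}, whose paper is our starting point, proposed a spatial-sign pilot followed by one step of Tyler's normalization.

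The guarantees in these papers concern samples without outliers. If a fraction $\eps$ of the observations is arbitrary, pairwise robust estimators have entrywise error of order $\eps+w_n$, where $w_n=\sqrt{\log d/n}$ \citep{LT18}. Thresholding such a pilot gives the spectral bound $m_d(\eps+w_n)$ for a matrix with $m_d$ nonzero entries per row. This bound is uninformative once $\eps$ is of order $1/m_d$.

Sharper results are known for particular norms. \citet{CGR18} used matrix depth to find the spectral norm minimax rates for unstructured and banded scatter matrices, and for those with one small correlated block. In each case the rate is the uncontaminated rate plus a modulus of continuity that is linear in $\eps$. \citet{MZ23} obtained a dimension-free spectral bound of this form for Gaussian data, and \citet{AZ24} and \citet{OR24} treated distributions satisfying moment equivalence conditions. \citet{Novikov25} gave a polynomial-time elliptical estimator with relative Frobenius error $\eps\log(1/\eps)$ from about $d^2/\eps^2$ observations, under lower bounds on the dimension and effective rank. Frobenius bounds under structural constraints appear in \citet{DBS17} and \citet{OJN26}. For general norms there are median-of-means estimators \citep{LM19,DL22}. Applied to covariance matrices, they need fourth moments and their contamination term is of order $\sqrt\eps$.

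In this paper, we prove that the form ``Gaussian risk plus modulus of continuity'' is attainable in every norm and for every nondegenerate elliptical distribution, provided that $\eps$ is below an absolute constant. Given a norm $\N$, our estimator satisfies, for a scalar $\kappa>0$,
\[
\kappa\hat\Sigma=\Sigma+\Sigma^{1/2}F\Sigma^{1/2}+E,\qquad \|F\|_F\lesssim \eps+\sqrt{\frac{\log(1/\delta)}{n}},\qquad \N(E)\lesssim R_\N(\Sigma),
\]
with probability $1-\delta$, as long as the bound on $F$ is small. Here $R_\N(\Sigma)$ is the risk of the Gaussian sample covariance matrix. Thus heavy tails cost a constant factor, and outliers can only move $\Sigma$ within a neighborhood in which it is unidentifiable anyway. To our knowledge the result is new even for Gaussian data. The spectral norm case extends the bound of \citet{MZ23} to elliptical distributions. The entrywise case gives a pilot for POET and CLIME, with which the bound $m_d(\eps+w_n)$ improves to $\eps+m_dw_n$.

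The estimator selects a scatter matrix under which the Tyler-normalized data are close to a typical Gaussian sample. It belongs to the tradition of minimum distance and resilience methods \citep{DL88,SCV18}. The main difficulty is to get $\eps$ without a logarithm. A Gaussian quadratic form has a skewed law of unknown shape, so its median is biased, while trimming costs $\eps\log(1/\eps)$. We resolve this with an exact identity that recovers its mean from expectations of bounded functions.

Section 2 defines the estimator and states the main theorem. Section 3 treats factor models and gives a minimax lower bound. Section 4 concludes, and the Appendix contains the proofs.

\textit{Notation:} For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, entrywise maximum and maximum row sum norms. We put $\|M\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$, and $\lambda_j(M)$ is the $j$-th largest eigenvalue. For a vector or an element of a Hilbert space, $\|\cdot\|$ is its length. The dual of a norm $\N$ on symmetric matrices is $\N^*(A)=\sup\{\tr(AB):\N(B)\le1\}$. We write $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$-th coordinate vector. The symbol $z$ without a subscript is an independent $N_d(0,I)$ vector. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They are absolute, except that in the results on factor models they may depend on the constant $C_0$ of Assumption \ref{a2}.

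\section{Large Matrix Estimation based on Tyler's Normalization}
\subsection{Contaminated elliptical distribution}
We remove the center by taking differences, so it is convenient to call the sample size $2n$.

\begin{assumption}\label{a1}
The vectors $X_1,\dots,X_{2n}\in\mR^d$, $d\ge2$, are independent copies of $\mu+\xi\Sigma^{1/2}U$. Here $\Sigma\succ0$, the vector $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$. We observe $\tilde X_1,\dots,\tilde X_{2n}$, where $\tilde X_i\ne X_i$ for at most $2\eps n$ indices. These indices and the new values may be random, and may depend arbitrarily on the sample and the parameters.
\end{assumption}

The center $\mu$, the matrix $\Sigma$ and the law of $\xi$ are unknown, so $\Sigma$ is identified only up to scale. Fix a norm $\N$ on symmetric $d\times d$ matrices. Our benchmark is
\[
R_\N(\Sigma)=\E\,\N\Big(\frac1n\sum_{i=1}^ny_iy_i^\T-\Sigma\Big),\qquad y_1,\dots,y_n\ \text{i.i.d. }N_d(0,\Sigma).
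\]
For $\delta\in(0,1/2]$ put
\begin{equation}\label{eta}
\eta=2\eps+\sqrt{2\log(1/\delta)/n},
\end{equation}
and note that $\eta\ge n^{-1/2}$.

\subsection{Typical samples and the estimator}
By duality, it suffices to estimate $\tr(A\Sigma)$ uniformly over a class of symmetric matrices $A$. This number equals $\tr M$ for $M=\Sigma^{1/2}A\Sigma^{1/2}$. Let $\cM(\Sigma)$ be the set of all such $M$ for which
\[
\|M\|_F\le1,\quad|\tr M|\le1,\quad\text{and either }R_\N(\Sigma)\N^*(A)\le\eta\ \text{ or }\ A\in\mR\, e_1e_1^\T .
\]
This set contains $0$ and does not change when $\Sigma$ is rescaled. We use the functions
\begin{gather*}
\chi(x)=xe^{-x^2/2},\qquad \psi(x)=\int_0^1\sin(tx/2)\,dt,\\
f_{u,M}(z)=e^{-u^2\|Mz\|^2/2},\qquad g_{u,M}(z)=u^2(z^\T M^3z)f_{u,M}(z),\qquad 0\le u\le1 .
\end{gather*}
All four are bounded by one when $\|M\|_2\le1$. The functions $\chi'(x)$, $x\chi'(x)$, $\psi'(x)$ and $x\psi'(x)=\sin(x/2)-\psi(x)$ are bounded as well. Write $\alpha(u)=\E f_{u,M}(z)$ and $\beta(u)=\E g_{u,M}(z)$. The identity behind our method, proved in Lemma \ref{l5}, is
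\begin{equation}\label{key}
\E\,\psi(z^\T Mz)=\int_0^1\alpha(t)^{1/2}\sin\Big\{\frac t2\,\tr M-\frac12\int_0^t\frac{\beta(u)}{\alpha(u)}\,du\Big\}\,dt .
\end{equation}
It determines $\tr M$ stably from means of bounded functions, which outliers can move by only $O(\eps)$. The arguments $z^\T M^2z$ and $z^\T M^3z$ involve the unknown $\Sigma$. However, they are covariances of Gaussian linear forms, and can in turn be recovered from means of products of $\chi$. This leads to three levels of averaging.

Let $I_1,I_2,I_3$ be disjoint subsets of $[n]$ of size $p=\lfloor n/3\rfloor$. Given $\Sigma\succ0$ and nonzero vectors $y_1,\dots,y_n$, put $z_i=\Sigma^{-1/2}y_i$ and
\begin{gather*}
\nu_a(f)=\frac1p\sum_{i\in I_a}f(z_i)-\E f(z),\\
D_a(v_1,v_2)=\max_{b,b'\in\{1,2\}}\ \sup_{0<s,t\le1}\big|\nu_a\{\chi(sz^\T v_b)\chi(tz^\T v_{b'})\}\big| .
\end{gather*}
Let $k=\min(d,\lfloor c_*n\rfloor)$, and let $x_i\in\mR^k$ consist of the first $k$ coordinates of $y_i/\|z_i\|$. Put $S_J=\sum_{i\in J}x_ix_i^\T$ for $J\subseteq[n]$, and $h_i=x_i^\T S_{[n]}^{-1}x_i$. The absolute constants $c_*$ and $K$ are fixed in Lemma \ref{l2}.

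\begin{definition}
The sample $(y_1,\dots,y_n)$ is typical for $\Sigma$ if
\begin{itemize}
\item[(T1)] $KS_J\succeq S_{[n]}\succ0$ whenever $|J|\ge n/3$, and $\sum_{i=1}^n|h_i-k/n|\le Kk\eta$;
\end{itemize}
and, for every $M\in\cM(\Sigma)$,
\begin{itemize}
\item[(T2)] $p^{-1}\sum_{j\in I_2}\|Mz_j\|^2\le K$;
\item[(T3)] $p^{-2}\sum_{j\in I_2,\,l\in I_3}D_1(Mz_j,Mz_l)^2+p^{-1}\sum_{l\in I_3}D_2(Mz_l,M^2z_l)^2\le K\eta^2$;
\item[(T4)] $|\nu_3\{\psi(z^\T Mz)\}|+\int_0^1\{|\nu_3(f_{u,M})|+|\nu_3(g_{u,M})|\}\,du\le K\eta$.
\end{itemize}
\end{definition}

Tyler's estimating equation says that the normalized observations have equal leverages. Condition (T1) is an approximate version of it on $k$ coordinates, and it pins down the unknown radial variables. Its first part is a subset condition of the kind used by \citet{LR25}.

\begin{algorithm}[!ht]
\caption{Scatter matrix estimation in a prescribed norm}\label{alg1}
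\begin{algorithmic}[1]
\Require $\tilde X_1,\dots,\tilde X_{2n}$, the norm $\N$, and $\eps$, $\delta$
\Ensure $\hat\Sigma$
\State Put $\Delta_i=\tilde X_{2i}-\tilde X_{2i-1}$, and draw independent $\chi^2_d$ variables $\rho_1,\dots,\rho_n$.
\State For each candidate $\Sigma'\succ0$ with $\Sigma'_{11}=1$, form the normalized vectors
\[
y_i(\Sigma')=\sqrt{\rho_i}\,\Delta_i\big/\sqrt{\Delta_i^\T\Sigma'^{-1}\Delta_i}\qquad(\text{zero if }\Delta_i=0).
\]
\State Call $\Sigma'$ feasible if changing at most $\eta n$ of these vectors gives a sample that is typical for $\Sigma'$.
\State Return a feasible $\hat\Sigma$ with $R_\N(\hat\Sigma)\le2\inf\{R_\N(\Sigma'):\Sigma'\text{ feasible}\}$. If no candidate is feasible, return $I$.
\end{algorithmic}
\end{algorithm}

The infimum in the last step is positive, because $\Sigma'_{11}=1$ and $\N$ dominates a multiple of the $(1,1)$ entry. The next theorem holds for all permitted choices in that step simultaneously.

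\begin{theorem}\label{t1}
There are absolute constants $c,C>0$ with the following property. Let $\N$ be any norm on symmetric matrices, let Assumption \ref{a1} hold, and suppose that $\eta\le c$ in \eqref{eta}. Then, with probability at least $1-\delta$, there are a scalar $\kappa$ and symmetric matrices $F,E$ such that
\[
\kappa\hat\Sigma=\Sigma+\Sigma^{1/2}F\Sigma^{1/2}+E,
\]
\[
\|F\|_F\le C\eta,\qquad \N(E)\le CR_\N(\Sigma),\qquad|\kappa/\Sigma_{11}-1|\le C\eta .
\]
\end{theorem}

Define the modulus $\omega_\N(\Sigma)=\sup\{\N(\Sigma^{1/2}F\Sigma^{1/2}):\|F\|_F\le1\}$ and the effective rank $r(\Sigma)=\tr\Sigma/\|\Sigma\|_2$.

\begin{corollary}\label{c2}
On the event of Theorem \ref{t1},
\[
\N(\kappa\hat\Sigma-\Sigma)\le C\{R_\N(\Sigma)+\eta\,\omega_\N(\Sigma)\}.
\]
In particular, the estimators for the spectral and Frobenius norms satisfy, respectively,
\[
\|\kappa\hat\Sigma-\Sigma\|_2\lesssim\|\Sigma\|_2\Big\{\sqrt{\frac{r(\Sigma)}n}+\frac{r(\Sigma)}n+\eta\Big\},\qquad
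\|\kappa\hat\Sigma-\Sigma\|_F\lesssim\frac{\tr\Sigma}{\sqrt n}+\eta\|\Sigma\|_2 .
\]
\end{corollary}

A Frobenius ball with radius of order $\eps$ is needed at every $\Sigma$. This follows from the usual modulus of continuity argument \citep{DL88,CGR18}, which we record in the form used later.

\begin{proposition}\label{p3}
Let $\Sigma\succ0$, $0<\eps\le1$, and let $F$ be symmetric with $\|F\|_F\le\eps/2$. A sample from $N_d(0,\Sigma)$ can be contaminated as in Assumption \ref{a1} so that, with probability at least $3/4$, it equals a clean sample from $N_d(0,\Sigma+\Sigma^{1/2}F\Sigma^{1/2})$.
\end{proposition}

\begin{remark}
The two pilots of \citet{XMWF25} do not have the property in Theorem \ref{t1} for the entrywise norm, even when the center is known to be zero. Take $\Sigma=I+\mathbf 1\mathbf 1^\T$.

The largest eigenvalue of the population spatial-sign covariance matrix tends to $\E\{g^2/(1+g^2)\}$ as $d\to\infty$, where $g\sim N(0,1)$. By Jensen's inequality this is less than $1/2=\lim\lambda_1(\Sigma)/\tr\Sigma$. So the spatial-sign pilot has a nonvanishing bias. This conflicts with Theorem 1 of that paper, whose Lemma 5 bounds a mean of squares by the square of a mean. We use none of its theorems.

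The Tyler pilot $(d/n)\sum_iX_iX_i^\T/(X_i^\T\Sigma^{-1}X_i)$, computed from $n$ observations with the true $\Sigma$, is unbiased. But one outlier equal to $\mathbf 1$ contributes $(d+1)/n$ to every entry.
\end{remark}

\section{Large Matrix Estimation in Contaminated Factor Models}
\subsection{POET and CLIME estimators}
We use the factor model formulation of \citet{FLM13}, in which the idiosyncratic matrix is invertible.

\begin{assumption}\label{a2}
We have $n\le d$ and $\Sigma=BB^\T+\Sigma_u$ with $B\in\mR^{d\times m}$. For a constant $C_0$, we have $1\le m\le C_0$, $\|B\|_{\max}\le C_0$ and $\lambda_m(BB^\T)\ge d/C_0$, and the eigenvalues of $\Sigma_u$ lie in $[1/C_0,C_0]$.
\end{assumption}

The targets are $\Sigma_0=d\Sigma/\tr\Sigma$, $\Sigma_{0u}=d\Sigma_u/\tr\Sigma$, and their inverses $V_0$ and $V_{0u}$. For $v\in[0,1)$, with the convention $0^0=0$, put
\[
w_n=\sqrt{\frac{\log d}n},\qquad m_d=\max_j\sum_l|\Sigma_{u,jl}|^v,\qquad M_d=\max_j\sum_l|V_{0u,jl}|^v .
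\]
Let $\mathcal T_\tau$ apply the soft threshold $x\mapsto\mathrm{sgn}(x)(|x|-\tau)_+$ to the off-diagonal entries of a matrix. We use the soft rule because it is a contraction in the Frobenius norm, so it does not amplify the contamination term.

\begin{algorithm}[!ht]
\caption{POET for contaminated elliptical data}\label{alg2}
\begin{algorithmic}[1]
\Require $\tilde X_1,\dots,\tilde X_{2n}$, $\eps$ and $\tau$
\Ensure $\hat\Sigma_{0u}^\tau$ and $\hat\Sigma_0^\tau$
\State Run Algorithm \ref{alg1} with $\N=\|\cdot\|_{\max}$ and $\delta=1/d$. Put $\hat\Sigma_0=d\hat\Sigma/\tr\hat\Sigma$.
\State Let $\hat m$ be the number of eigenvalues of $\hat\Sigma_0$ above $d\sqrt{w_n}$. Collect them in the diagonal matrix $\hat\Lambda$, and their eigenvectors in $\hat\Gamma$.
\State Put $\hat\Sigma_{0u}=\hat\Sigma_0-\hat\Gamma\hat\Lambda\hat\Gamma^\T$, $\ \hat\Sigma_{0u}^\tau=\mathcal T_\tau(\hat\Sigma_{0u})$ and $\hat\Sigma_0^\tau=\hat\Gamma\hat\Lambda\hat\Gamma^\T+\hat\Sigma_{0u}^\tau$.
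\end{algorithmic}
\end{algorithm}

We take $\tau=C_1w_n$, where $C_1$ is a sufficiently large constant determined by $C_0$.

\begin{theorem}\label{t4}
Under Assumptions \ref{a1} and \ref{a2}, if $\eps+m_dw_n^{1-v}\le c$, then with probability at least $1-1/d$ we have $\hat m=m$ and
\begin{align*}
\|\hat\Sigma_{0u}^\tau-\Sigma_{0u}\|_2+\|(\hat\Sigma_0^\tau)^{-1}-V_0\|_2&\le C(\eps+m_dw_n^{1-v}),\\
\|\hat\Sigma_0^\tau-\Sigma_0\|_{\Sigma_0}&\le C(\eps+m_dw_n^{1-v}+d^{1/2}w_n^2).
\end{align*}
\end{theorem}

For $\eps=0$ these are the familiar POET rates, here with no condition on the radial variable. They remain unchanged for up to order $nm_dw_n^{1-v}$ outliers.

When the inverse $V_{0u}$ is the sparse matrix, we add a Frobenius slack to the CLIME constraint. Let $(\tilde V,\tilde G)$ solve the convex program
\begin{equation}\label{clime}
\min\|G\|_F\quad\text{subject to}\quad V=V^\T,\quad\|V\|_\infty\le2C_0,\quad\|\hat\Sigma_{0u}V-I-G\|_{\max}\le2C_0\tau .
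\end{equation}
With $\tau'=8C_0^2\tau$, define
\[
\hat V_{0u}=\mathcal T_{\tau'}(\tilde V),\qquad
\hat V_0=\hat V_{0u}-\hat V_{0u}\hat\Gamma(\hat\Lambda^{-1}+\hat\Gamma^\T\hat V_{0u}\hat\Gamma)^{-1}\hat\Gamma^\T\hat V_{0u}.
\]

\begin{theorem}\label{t5}
Under Assumptions \ref{a1} and \ref{a2}, if $\|V_{0u}\|_\infty\le C_0$ and $\eps+M_dw_n^{1-v}\le c$, then with probability at least $1-1/d$,
\[
\|\hat V_{0u}-V_{0u}\|_2+\|\hat V_0-V_0\|_2\le C(\eps+M_dw_n^{1-v}).
\]
\end{theorem}

\subsection{Minimax lower bound}
The rate for $V_0$ in Theorem \ref{t4} cannot be improved, even for Gaussian data.

\begin{theorem}\label{t6}
Fix $m\ge1$ and $C_0\ge4m$. Suppose that $d\ge\max(n,C)$, $\eps\le c$, and that $s\ge3$ satisfies $sw_n^{1-v}\le c$ and $sw_n^{-v}\le d^{1/3}$. Then for every estimator $\hat V$ there is a contaminated Gaussian model satisfying Assumptions \ref{a1} and \ref{a2}, with $m_d\le s$, under which
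\[
\Pr\big\{\|\hat V-V_0\|_2\ge c(\eps+sw_n^{1-v})\big\}\ge1/7 .
\]
\end{theorem}

The restriction $sw_n^{-v}\le d^{1/3}$ follows from the other conditions when $d\ge n^{3/2}$.

\section{Conclusion}
In any prescribed norm, an elliptical scatter matrix can be estimated up to scale with the accuracy of the Gaussian sample covariance matrix, apart from an absolute constant. A small fraction of outliers adds only the unavoidable modulus of continuity. In sparse factor models this makes the contamination term additive and free of the sparsity level. We have proved minimax optimality of the full rate for the inverse scatter matrix in the setting of Theorem \ref{t6}. We do not claim that the benchmark $R_\N$ is minimax for every norm.

Algorithm \ref{alg1} is a search over all candidates and is not meant for numerical use. The statistical query bounds of \citet{DKS17} indicate that Theorem \ref{t1} cannot be matched in polynomial time, already for Gaussian data and the spectral norm. It would be useful to know, for a general norm, how much an efficient algorithm must lose.

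\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Useful Lemmas}
We use symmetrization, the contraction principle and the equivalence of moments of Gaussian seminorms \citep{LT91}. Independent random signs are denoted by $\sigma_i$. The Gaussian width of a bounded set $X$ in a Euclidean space is $\E\sup_{x\in X}\langle\gamma,x\rangle$, where $\gamma$ is standard normal.

We also use the comparison theorem of \citet{Talagrand14}. It states that if a real process on a finite set $X$ satisfies $\Pr(|Q_x-Q_{x'}|>u)\le2\exp\{-u^2/(2\|x-x'\|^2)\}$, then $\E\sup|Q_x-Q_{x'}|$ is at most an absolute constant times the Gaussian width of $X$.

\begin{lemma}\label{l1}
Let $x$ map a set $T$ onto a bounded Euclidean set of Gaussian width $W$. Let at most $n$ maps $F_i$ send $T$ into a Hilbert space and vanish at a common point $t_0$. Suppose that, for some $r\ge0$,
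\[
\Big\{\sum_i\|F_i(s)-F_i(t)\|^2\Big\}^{1/2}\le\|x(s)-x(t)\|+r\qquad\text{for all }s,t\in T.
\]
Then $\E\sup_t\|\sum_i\sigma_iF_i(t)\|\lesssim W+r\sqrt n$.
\end{lemma}
\begin{proof}
We may assume $r>0$. Let $T_0\ni t_0$ be a maximal subset whose points are $r$-separated under $x$, and put $Q_t=\|\sum_i\sigma_iF_i(t)\|$. Hoeffding's inequality in Hilbert space \citep{Pinelis94} gives, for $s,t\in T_0$,
\[
\Pr(|Q_s-Q_t|>u)\le2\exp\{-u^2/(8\|x(s)-x(t)\|^2)\}.
\]
Hence $\E\sup_{T_0}Q_t\lesssim W$. Every $t\in T$ has some $s\in T_0$ with $\|x(s)-x(t)\|\le r$, and then $|Q_t-Q_s|\le2r\sqrt n$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l2}
There are absolute constants $c_*,K,n_0$ such that, if $n\ge n_0$ and $n^{-1/2}\le\eta\le1$, then $n$ independent $N_d(0,\Sigma)$ vectors are typical for $\Sigma$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
\textbf{\emph{Step I. Condition (T1).}}
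This condition is invariant under invertible linear maps of $\mR^k$. So we may take $x_i$ to be the first $k$ coordinates of $\sqrt d\,z_i/\|z_i\|$. These vectors are isotropic and sub-Gaussian with an absolute constant. Since $k\le n$, we have $\|S_{[n]}\|_2\le Cn$ with probability at least $0.99$ \citep[Theorem 4.6.1]{Vershynin18}.

For a unit vector $\theta$,
\[
\Pr(|\theta^\T x_1|\le1/200)\le\Pr(|e_1^\T z|\le1/20)+\Pr(\|z\|^2>100d)\le1/12 .
\]
Slabs in $\mR^k$ have VC dimension $O(k)$, so their empirical frequencies have expected uniform deviation $O(\sqrt{k/n})$ \citep[Theorem 8.3.23]{Vershynin18}. If $c_*$ is small, then with probability at least $0.99$ each slab $\{|\theta^\T x|\le1/200\}$ contains at most $n/6$ points. On this event,
\begin{equation}\label{sub}
S_J\succeq c_1nI\quad\text{for all }|J|\ge n/3,\qquad c_1=200^{-2}/6 .
\end{equation}
This gives the first part of (T1).

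Let $\phi(\lambda)=1/\max(\lambda,c_1n)$, which has Lipschitz constant $(c_1n)^{-2}$. Put $H_i=\phi(S_{[n]\setminus\{i\}})$ and $q_i=x_i^\T H_ix_i$. The moments of the uniform distribution on the sphere give
\[
\E(q_i\mid H_i)=\tr H_i,\qquad \var(q_i\mid H_i)\le2\{\|H_i\|_F^2-(\tr H_i)^2/d\}.
\]
If $k<d$, then $k\asymp n$, and the conditional variance is $O(k/n^2)=O(k^2/n^3)$. If $k=d$, it is at most
\[
2\|H_i-I/n\|_F^2\lesssim n^{-4}\|S_{[n]\setminus\{i\}}-nI\|_F^2,
\]
whose mean is again $O(k^2/n^3)$. Deleting $x_j$ lowers the eigenvalues of $S_{[n]\setminus\{i\}}$ by a total of $\|x_j\|^2$, so it changes $\tr H_i$ by $O(\|x_j\|^2/n^2)$. As $\E\|x_j\|^4\le3k^2$, the Efron--Stein inequality gives $\var(\tr H_i)\lesssim k^2/n^3$. Therefore $\E\sum_i|q_i-\bar q|\lesssim k/\sqrt n$, where $\bar q=\E q_1$.

On the event \eqref{sub} we have $h_i=q_i/(1+q_i)$. Since $\sum_ih_i=k$,
\[
\sum_i|h_i-k/n|\le2\sum_i\Big|h_i-\frac{\bar q}{1+\bar q}\Big|\le2\sum_i|q_i-\bar q| .
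\]
By Markov's inequality, (T1) holds with probability at least $0.97$ when $K$ is large.

\textbf{\emph{Step II. Gaussian widths.}}
Write $\cM=\cM(\Sigma)$ and $\|H\|_\cM=\sup_{M\in\cM}|\tr(MH)|$. The definitions of $\cM$ and $R_\N$ give
\begin{equation}\label{w1}
\E\Big\|\sum_{i=1}^n(z_iz_i^\T-I)\Big\|_\cM\le n\eta+\sqrt{2n}\le3n\eta .
\end{equation}
Let $Z=(z_1,\dots,z_n)$, let $\tilde Z$ be an independent copy, and put $Z_\pm=(Z\pm\tilde Z)/\sqrt2$. Then $2\tr(MZ\tilde Z^\T)=\tr\{M(Z_+Z_+^\T-Z_-Z_-^\T)\}$, so
\begin{equation}\label{w2}
\E\|Z\tilde Z^\T\|_\cM\le3n\eta .
\end{equation}
By Jensen's inequality, \eqref{w1} and \eqref{w2} remain true with fewer columns.

Let $Z_a$ consist of the columns in $I_a$. Conditionally on $Z$, let $W_0$ be the Gaussian width of $\{MZ:M\in\cM\}$. For $a\ne b$, let $W_{ab}$ be that of $\{p^{-1/2}Z_a^\T MZ_b:M\in\cM\}$. Then
\begin{equation}\label{w3}
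\E W_0\le3n\eta,\qquad \E W_{ab}\le6n\eta .
\end{equation}
The first bound is \eqref{w2}. For the second, $\E W_{ab}\le p^{-1/2}\E\|Z_b\Xi Z_a^\T\|_\cM$, where $\Xi$ is an independent $p\times p$ standard Gaussian matrix. Rotation invariance lets us replace $\Xi$ by the diagonal matrix of its singular values. The contraction principle, $\E\|\Xi\|_2\le2\sqrt p$ and \eqref{w2} then give the bound.

\textbf{\emph{Step III. Condition (T2).}}
Put
\[
\zeta=\sup_{M,M'\in\cM}\Big|\frac1n\sum_{i=1}^n\|(M-M')z_i\|-\E\|(M-M')z\|\Big| .
\]
Symmetrization, Lemma \ref{l1} with $x(M,M')=(M-M')Z$, and \eqref{w3} give $\E\zeta\lesssim\eta$. For any matrix $H$ we have $\E\|Hz\|^4\le3\|H\|_F^4$, so $\E\|Hz\|\ge\|H\|_F/\sqrt3$ by H\"older's inequality. Consequently,
\begin{equation}\label{iso}
\sqrt n\,\|M-M'\|_F\le\sqrt3\,\{\|(M-M')Z\|_F+\sqrt n\,\zeta\}\qquad\text{for all }M,M'\in\cM.
\end{equation}
The same moment comparison holds for a uniform vector on a sphere. Hence, for a Haar distributed $n\times n$ orthogonal matrix $O$,
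\[
L:=\sup_{M\in\cM}\frac{\|MZ\|_F}{\sqrt n}\le\sqrt3\ \E_O\sup_{M\in\cM}\frac1n\sum_{i=1}^n\|MZOe_i\| .
\]
Since $ZO$ has the law of $Z$, we get $\E L\le\sqrt3(1+\E\zeta)\lesssim1$. Both $L$ and $W_0$ are seminorms of the Gaussian matrix $Z$, so
\begin{equation}\label{Lb}
\E L^2\lesssim1,\qquad\E(LW_0)\lesssim n\eta .
\end{equation}
The first of these bounds controls (T2).

\textbf{\emph{Step IV. Condition (T3).}}
Let $\mathcal H$ be the Sobolev space on $(-\infty,0]$ with squared norm $\int(f^2+f'^2)$. Point evaluations on $\mathcal H$ have norm at most one. For $a\in\mR$ let $\Phi(a)\in\mathcal H$ be the function $x\mapsto\chi(e^xa)$. Then
\[
\|\Phi(a)\|^2\le\int_0^\infty\{\chi(y)^2+y^2\chi'(y)^2\}\frac{dy}y<\infty .
\]
The function $\partial_a\chi(e^xa)=e^x\chi'(e^xa)$ and its derivative in $x$ are bounded by $Ce^x$. So $\Phi$ is bounded and Lipschitz. It follows that $\Psi(a,b)=\{\Phi(a)\oplus\Phi(b)\}^{\otimes2}$ is a Lipschitz map of $\mR^2$ into a Hilbert space, with $\Psi(0,0)=0$. Moreover,
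\[
D_a(v_1,v_2)\le\|\nu_a\{\Psi(z^\T v_1,z^\T v_2)\}\| .
\]

For $i\in I_1$, let $F_i(M)$ be the array $\{p^{-1}\Psi(z_i^\T Mz_j,z_i^\T Mz_l)\}_{j\in I_2,l\in I_3}$, an element of a Hilbert direct sum. Given $Z_2$ and $Z_3$, the $F_i$ are i.i.d., and
\[
\sum_{i\in I_1}\|F_i(M)-F_i(M')\|^2\lesssim p^{-1}\|Z_1^\T(M-M')Z_2\|_F^2+p^{-1}\|Z_1^\T(M-M')Z_3\|_F^2 .
\]
Symmetrization and Lemma \ref{l1} give
\[
\E\sup_M\Big\{p^{-2}\sum_{j,l}D_1(Mz_j,Mz_l)^2\Big\}^{1/2}\lesssim p^{-1}\E(W_{12}+W_{13})\lesssim\eta .
\]

For $j\in I_2$, take instead $F_j(M)=\{p^{-1/2}\Psi(z_j^\T Mz_l,z_j^\T M^2z_l)\}_{l\in I_3}$. These are i.i.d. given $Z_3$. Because $Z_2^\T M^2Z_3=(MZ_2)^\T(MZ_3)$,
\[
\sum_{j\in I_2}\|F_j(M)-F_j(M')\|^2\lesssim p^{-1}\|Z_2^\T(M-M')Z_3\|_F^2+L^2\|(M-M')Z\|_F^2 .
\]
The same argument, with \eqref{Lb}, gives
\[
\E\sup_M\Big\{p^{-1}\sum_lD_2(Mz_l,M^2z_l)^2\Big\}^{1/2}\lesssim p^{-1}\E(W_{23}+LW_0)\lesssim\eta .
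\]

\textbf{\emph{Step V. Condition (T4).}}
The function $\psi$ is Lipschitz and vanishes at zero. Symmetrization, contraction, $|\tr M|\le1$ and \eqref{w1} give
\[
\E\sup_M|\nu_3\{\psi(z^\T Mz)\}|\lesssim p^{-1}\E\Big\|\sum_{l\in I_3}\sigma_lz_lz_l^\T\Big\|_\cM\lesssim p^{-1}(n\eta+\sqrt p)\lesssim\eta .
\]
Fix $u\in[0,1]$ and write $w=uMz$. Then $f_{u,M}(z)=e^{-\|w\|^2/2}$ and $g_{u,M}(z)=(w^\T Mw)e^{-\|w\|^2/2}$. Replacing $M$ by $M'$ changes each of them by at most $C\|(M-M')z\|+\|M-M'\|_F$. By \eqref{iso}, Lemma \ref{l1} applies to $f_{u,M}(z_l)-1$ and to $g_{u,M}(z_l)$, with $x(M)=CMZ$ and $r=C\sqrt n\,\zeta$. Hence
\[
\E\sup_M\{|\nu_3(f_{u,M})|+|\nu_3(g_{u,M})|\}\lesssim p^{-1}\E(W_0+n\zeta)\lesssim\eta
\]
uniformly in $u$, and we may integrate over $u$.

By Markov's inequality, (T2)--(T4) hold together with probability at least $0.9$ when $K$ is large. With Step I this proves the lemma.
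\end{proof}

The next three lemmas are deterministic. In them $(y_i)$ is typical for $\Sigma$, $(y_i')$ is typical for $\Sigma'$, and a prime marks a quantity computed from the second pair.

\begin{lemma}\label{l3}
Let $\eta\le1/6$. Suppose that $\|z_i'\|=\|z_i\|$ and $y_i'=t_iy_i$ with $t_i>0$ for all $i$ in a set $G$ of size at least $(1-2\eta)n$. If $\bar t$ is a median of $(t_i)_{i\in G}$, then
\[
\sum_{i\in G}\min\{1,|\log(t_i/\bar t)|\}\lesssim\eta n .
\]
\end{lemma}
\begin{proof}
For $i\in G$ put $h_i^G=x_i^\T S_G^{-1}x_i$. Then $h_i^G\ge h_i$ and $\sum_Gh_i^G=k$, so $\sum_G(h_i^G-h_i)=\sum_{i\notin G}h_i\lesssim k\eta$ by (T1). The same holds for the second sample. Hence
\begin{equation}\label{lev}
\sum_{i\in G}|h_i^G-k/n|+\sum_{i\in G}|h_i'^G-k/n|\lesssim k\eta .
\end{equation}
On $G$ we have $x_i'=t_ix_i$. Put $\pi_i=(t_i/\bar t)^2$ and $J=\{i\in G:\pi_i\le1\}$, so that $|J|\ge n/3$. Define
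\[
P=\sum_{J}\pi_ix_ix_i^\T,\qquad Q=\sum_{G\setminus J}\pi_ix_ix_i^\T,\qquad H=\sum_{G\setminus J}\min(\pi_i-1,1)x_ix_i^\T .
\]
The quantity $\tr\{P(P+Q)^{-1}\}=k-\tr\{Q(P+Q)^{-1}\}$ increases with $P$ and decreases with $Q$ in the positive semidefinite order. Since $P\preceq S_J$ and $Q\succeq S_{G\setminus J}+H$,
\[
\sum_Jh_i'^G=\tr\{P(P+Q)^{-1}\}\le\tr\{S_J(S_G+H)^{-1}\}.
\]
Now use $KS_J\succeq S_G$ and then $H\preceq S_G$:
\begin{align*}
\sum_J(h_i^G-h_i'^G)&\ge\tr\big[S_J\{S_G^{-1}-(S_G+H)^{-1}\}\big]\ge K^{-1}\tr\{H(S_G+H)^{-1}\}\\
&\ge\frac1{2K}\sum_{G\setminus J}\min(\pi_i-1,1)h_i^G .
\end{align*}
Applying \eqref{lev} to both ends gives $\sum_{G\setminus J}\min(\pi_i-1,1)\lesssim\eta n$. This handles the indices with $t_i>\bar t$. Exchanging the two samples handles those with $t_i<\bar t$.
\end{proof}

Replace $(y_i')$ and $\Sigma'$ by $(y_i'/\bar t)$ and $\Sigma'/\bar t^2$, which preserves typicality. Then discard from $G$ the indices whose new ratio $t_i$ lies outside $[1/2,2]$. By Lemma \ref{l3} we arrive at
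\begin{equation}\label{link}
y_i'=t_iy_i\ \text{ with }\ t_i\in[1/2,2]\ \text{ for }i\in G,\qquad n-|G|+\sum_{i\in G}|\log t_i|\le C\eta n .
\end{equation}

\begin{lemma}\label{l4}
Assume \eqref{link} and fix a block $I_a$. For $b=1,2$, let $v_b,v_b'\in\mR^d$, $q_b\in[1/2,2]$ and $H_b\ge(1+\|v_b\|^2+\|v_b'\|^2)^{1/2}$. Suppose that
\[
z_i'^\T v_b'=t_iq_b(z_i^\T v_b+r_{ib})\qquad\text{for }i\in I_a\cap G .
\]
Then $|v_b'^\T v_{b'}'/(q_bq_{b'})-v_b^\T v_{b'}|\lesssim H_bH_{b'}\,e$ for $b,b'\in\{1,2\}$, where
\[
e=\eta+D_a(v_1,v_2)+D_a'(v_1',v_2')+\frac1p\sum_{i\in I_a\cap G}\Big(\frac{|r_{i1}|}{H_1}+\frac{|r_{i2}|}{H_2}\Big).
\]
\end{lemma}
\begin{proof}
Put $s_b=1/(4H_b)$. Let $\Theta$ be the Gram matrix of the two vectors $s_bv_b$, and $\Theta'$ that of the two vectors $s_bv_b'/q_b$. All their entries are at most $1/4$ in absolute value. Since $\chi'(x)$ and $x\chi'(x)$ are bounded, for $i\in I_a\cap G$,
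\[
|\chi(s_bz_i'^\T v_b'/q_b)-\chi(s_bz_i^\T v_b)|\lesssim|\log t_i|+|r_{ib}|/H_b .
\]
Let $\Pi_{bb'}(\Theta)=\E\chi(\gamma_b)\chi(\gamma_{b'})$ for $\gamma\sim N_2(0,\Theta)$. Average the products over $I_a$, using the boundedness of $\chi$ outside $G$. By \eqref{link} and the definition of $D_a$, we obtain $|\Pi_{bb'}(\Theta)-\Pi_{bb'}(\Theta')|\lesssim e$.

Gaussian integration gives
\[
\Pi_{bb}(\Theta)=\frac{\Theta_{bb}}{(1+2\Theta_{bb})^{3/2}},\qquad
\Pi_{12}(\Theta)=\frac{\Theta_{12}}{\{(1+\Theta_{11})(1+\Theta_{22})-\Theta_{12}^2\}^{3/2}} .
\]
The first function has derivative at least $c$ on $[0,1/4]$, so $|\Theta_{bb}-\Theta'_{bb}|\lesssim e$. On the box $0\le\Theta_{bb}\le1/4$, $|\Theta_{12}|\le1/4$, the second function is Lipschitz and its derivative in $\Theta_{12}$ is at least $c$. So $|\Theta_{12}-\Theta_{12}'|\lesssim e$ too. Dividing by $s_bs_{b'}$ finishes the proof.
\end{proof}

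\begin{lemma}\label{l5}
Assume \eqref{link}. Let $A$ be such that $M=\Sigma^{1/2}A\Sigma^{1/2}\in\cM(\Sigma)$ and $M'=\Sigma'^{1/2}A\Sigma'^{1/2}\in\cM(\Sigma')$. Then
\[
|\tr M'-\tr M|\lesssim\eta,\qquad\|M'\|_F^2\lesssim\|M\|_F^2+\eta .
\]
\end{lemma}
\begin{proof}
For $i,j\in G$ we have the exact relation
\begin{equation}\label{gram}
z_i'^\T M'z_j'=y_i'^\T Ay_j'=t_it_j\,z_i^\T Mz_j .
\end{equation}
Put $\bar H_i=(1+\|Mz_i\|^2+\|M'z_i'\|^2)^{1/2}$ for $i\in[n]$.

\textbf{\emph{Step I. Compare the second powers.}}
Fix $j\in I_2\cap G$ and $l\in I_3\cap G$. Apply Lemma \ref{l4} on $I_1$ to $(v_1,v_2)=(Mz_j,Mz_l)$ and its primed version. Take $(q_1,q_2)=(t_j,t_l)$ and $(H_1,H_2)=(\bar H_j,\bar H_l)$. The remainders vanish by \eqref{gram}. We get
\[
z_j'^\T M'^2z_l'=t_jt_l(z_j^\T M^2z_l+\bar r_{jl}),\qquad|\bar r_{jl}|\lesssim\bar H_j\bar H_l\,\theta_{jl},
\]
where $\theta_{jl}=\eta+D_1(Mz_j,Mz_l)+D_1'(M'z_j',M'z_l')$.

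\textbf{\emph{Step II. Compare the third powers.}}
Fix $l\in I_3\cap G$. Apply Lemma \ref{l4} on $I_2$ to $(v_1,v_2)=(Mz_l,M^2z_l)$ and its primed version. Take $q_1=q_2=t_l$ and $H_1=H_2=\bar H_l$, which is allowed because $\|M\|_2,\|M'\|_2\le1$. The remainders are $0$ and $\bar r_{jl}$. By (T2) and the Cauchy--Schwarz inequality,
\[
\frac1p\sum_{j\in I_2\cap G}\frac{|\bar r_{jl}|}{\bar H_l}\lesssim\Big(\frac1p\sum_{j\in I_2}\theta_{jl}^2\Big)^{1/2}.
\]
Write $a_l=z_l^\T M^2z_l$ and $b_l=z_l^\T M^3z_l$, so that $|b_l|\le a_l$. The lemma gives
\begin{equation}\label{ab}
|a_l'-a_l|+|b_l'-b_l|\lesssim(1+a_l+a_l')\,\theta_l,
\end{equation}
where
\[
\theta_l=|\log t_l|+D_2(Mz_l,M^2z_l)+D_2'(M'z_l',M'^2z_l')+\Big(\frac1p\sum_{j\in I_2}\theta_{jl}^2\Big)^{1/2}.
\]
By \eqref{link} and (T3), $p^{-1}\sum_{l\in I_3\cap G}\theta_l\lesssim\eta$.

\textbf{\emph{Step III. Compare the bounded means.}}
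On the convex cone $|b|\le a$, the functions $e^{-u^2a/2}$ and $u^2be^{-u^2a/2}$ have gradients of length at most $C/(1+a)$, uniformly in $u\in[0,1]$. If $\theta_l$ is below a small constant, then \eqref{ab} implies $1+a_l'\asymp1+a_l$. The mean value theorem then gives
\[
|f_{u,M'}(z_l')-f_{u,M}(z_l)|+|g_{u,M'}(z_l')-g_{u,M}(z_l)|\lesssim\theta_l .
\]
For larger $\theta_l$ this holds by boundedness. Since $x\psi'(x)$ is bounded, \eqref{gram} also gives $|\psi(z_l'^\T M'z_l')-\psi(z_l^\T Mz_l)|\lesssim|\log t_l|$.

Average these bounds over $I_3$. The indices outside $G$ contribute $O(\eta)$. Let $\tilde\alpha,\tilde\beta$ denote the functions $\alpha,\beta$ formed with $M'$. Using (T4) for both samples, we obtain
\begin{equation}\label{means}
\int_0^1(|\tilde\alpha-\alpha|+|\tilde\beta-\beta|)\,du+|\E\psi(z^\T M'z)-\E\psi(z^\T Mz)|\lesssim\eta .
\end{equation}

\textbf{\emph{Step IV. Recover the trace.}}
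Let $\lambda$ run over the eigenvalues of $M$. Gaussian integration gives
\[
\alpha(u)=\prod_\lambda(1+u^2\lambda^2)^{-1/2}\in[e^{-1/2},1],\qquad\frac{\beta(u)}{\alpha(u)}=\sum_\lambda\frac{u^2\lambda^3}{1+u^2\lambda^2}.
\]
In particular $1-\alpha(u)\asymp u^2\|M\|_F^2$, and likewise for $M'$. So \eqref{means} proves the second assertion.

Put $b(t)=\int_0^t\beta/\alpha$. Then $|b(t)|\le1/3$ on $[0,1]$, and differentiation shows that $\sum_\lambda\arctan(t\lambda)=t\,\tr M-b(t)$. Therefore
\[
\E e^{\mathrm it\,z^\T Mz/2}=\prod_\lambda(1-\mathrm it\lambda)^{-1/2}=\alpha(t)^{1/2}\exp\big[\mathrm i\{t\,\tr M-b(t)\}/2\big].
\]
Integrating the imaginary part proves \eqref{key}. That is, $\E\psi(z^\T Mz)=\Upsilon(\tr M)$, where
\[
\Upsilon(x)=\int_0^1\alpha(t)^{1/2}\sin\big[\{tx-b(t)\}/2\big]\,dt .
\]
Apply \eqref{key} to $M'$, and replace $\tilde\alpha,\tilde\beta$ by $\alpha,\beta$ using \eqref{means}. This gives $\E\psi(z^\T M'z)=\Upsilon(\tr M')+O(\eta)$. By \eqref{means} again, $|\Upsilon(\tr M')-\Upsilon(\tr M)|\lesssim\eta$. Both traces lie in $[-1,1]$, where the derivative of $\Upsilon$ is at least $e^{-1/4}\cos(2/3)/4$. This proves the first assertion.
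\end{proof}

\begin{lemma}\label{l6}
Let Assumption \ref{a2} hold, with $w_n\le\eta\le c$. Suppose that
\[
\hat\Sigma_0=b(\Sigma_0+\Sigma_0^{1/2}F\Sigma_0^{1/2}+E)\succ0,\qquad|b-1|+\|F\|_F\lesssim\eta,\qquad\|E\|_{\max}\lesssim w_n .
\]
Then $\hat m=m$, $\|\hat\Lambda^{-1}\|_2\lesssim1/d$, and $\|\hat\Gamma-\Gamma\|_2\lesssim\eta$ for some orthonormal basis $\Gamma$ of the column space of $B$. Moreover,
\[
\hat\Sigma_{0u}=b\Sigma_{0u}+F_1+E_1,\qquad\|F_1\|_F\lesssim\eta,\qquad\|E_1\|_{\max}\lesssim w_n .
\]
\end{lemma}
\begin{proof}
Since $\tr\Sigma\asymp d$, we may rescale and assume that $\Sigma=\Sigma_0$. Put $T=(B,\Sigma_u^{1/2})$ and $Q=T^\T\Sigma^{-1/2}$. Then $Q^\T Q=I$ and $TQ=\Sigma^{1/2}$. So $\Sigma+\Sigma^{1/2}F\Sigma^{1/2}=T(I+\tilde F)T^\T$, where $\tilde F=QFQ^\T$ has the same Frobenius norm as $F$. Partition $\tilde F$ into blocks of sizes $m$ and $d$. Completing the square gives $T(I+\tilde F)T^\T=\tilde B\tilde B^\T+\Sigma_u+F_0$, where
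\begin{align*}
\tilde B&=B(I+\tilde F_{11})^{1/2}+\Sigma_u^{1/2}\tilde F_{21}(I+\tilde F_{11})^{-1/2},\\
F_0&=\Sigma_u^{1/2}\{\tilde F_{22}-\tilde F_{21}(I+\tilde F_{11})^{-1}\tilde F_{12}\}\Sigma_u^{1/2}.
\end{align*}
Here $\|F_0\|_F\lesssim\eta$, $\|\tilde B-B\|_2\lesssim\eta\sqrt d$, and the rows of $\tilde B$ are bounded.

Write $S=\hat\Sigma_0/b=L+W$, with $L=\tilde B\tilde B^\T$ and $W=\Sigma_u+F_0+E$. The rows of $L$ have length $O(\sqrt d)$, and $\lambda_m(L)\asymp d$. Since $w_n\ge d^{-1/2}$, the rows of $W$ have length $O(\sqrt d\,w_n)$, and $\|W\|_2\lesssim dw_n$. By Weyl's inequality, $\lambda_m(S)\asymp d$ and $\lambda_{m+1}(S)\lesssim dw_n$. This gives $\hat m=m$ and the bound on $\hat\Lambda^{-1}$. The Davis--Kahan theorem and $\|S-BB^\T\|_2\lesssim d\eta$ give the bound on $\hat\Gamma$.

Let $\hat L=\hat\Gamma\hat\Lambda\hat\Gamma^\T/b$, so that $\|\hat L-L\|_2\le2\|W\|_2$. The bound of \citet{Wedin73} for pseudoinverses of matrices of equal rank gives
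\[
\|\hat L^+-L^+\|_2\le2\|\hat L^+\|_2\|L^+\|_2\|\hat L-L\|_2\lesssim w_n/d .
\]
We have $\hat L=S\hat L^+S$ and $L=LL^+L$. Hence
\[
\hat L-L=W\hat L^+S+L\hat L^+W+L(\hat L^+-L^+)L .
\]
By the bounds on the row lengths, each of the three terms has entries of size $O(w_n)$. Take $F_1=bF_0$ and $E_1=b(E+L-\hat L)$.
\end{proof}

\begin{lemma}\label{l7}
Let $H$ and $\hat H=H+F+E$ be symmetric, with $\max_j\sum_l|H_{jl}|^v\le s$ and $\|E\|_{\max}\le\tau$. Then $\|\mathcal T_\tau(\hat H)-H\|_2\le\|F\|_F+\tau+s(2\tau)^{1-v}$.
\end{lemma}
\begin{proof}
We may replace $F$ and $E$ by their symmetric parts. Soft thresholding is $1$-Lipschitz in each entry, so $\|\mathcal T_\tau(\hat H)-\mathcal T_\tau(H+E)\|_F\le\|F\|_F$. The diagonal entries of $\mathcal T_\tau(H+E)-H$ are at most $\tau$ in absolute value. The other entries are at most $\min(|H_{jl}|,2\tau)\le|H_{jl}|^v(2\tau)^{1-v}$. Finally, the spectral norm of a symmetric matrix is at most its maximum absolute row sum.
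\end{proof}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c2}}
\begin{proof}
The statement is homogeneous in $\Sigma$, so we assume $\Sigma_{11}=1$ and write $R=R_\N(\Sigma)$. Since $n^{-1/2}\le\eta\le c$, we have $n\ge n_0$ when $c$ is small.

\textbf{\emph{Step I. Show that $\Sigma$ is feasible with probability at least $1-\delta$.}}
Each vector $\Sigma^{-1/2}(X_{2i}-X_{2i-1})$ is spherically symmetric and almost surely nonzero. So the vectors $y_i(\Sigma)$, if computed from the clean data, are i.i.d. $N_d(0,\Sigma)$. Let $Q$ be the Hamming distance from this clean sample to the set of typical samples.

Changing one vector changes $Q$ by at most one, and $\Pr(Q=0)\ge1/2$ by Lemma \ref{l2}. The lower tail in the bounded differences inequality gives $\E Q\le\sqrt{n\log2/2}$. The upper tail then gives $Q\le\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$. Contamination affects at most $2\eps n$ further vectors, so $\Sigma$ is feasible on this event. (The general principle that robustness to adversarial changes yields deviation bounds appears in \citealp{CL25}.) The rest of the proof is deterministic.

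\textbf{\emph{Step II. Match the scales.}}
Both $\Sigma$ and $\hat\Sigma$ are feasible, and $R_\N(\hat\Sigma)\le2R$. Let $(y_i)$ and $(y_i')$ be typical samples that witness their feasibility. For at least $(1-2\eta)n$ indices we have $y_i=y_i(\Sigma)$ and $y_i'=y_i(\hat\Sigma)$. For these indices both vectors are positive multiples of $\Delta_i$, and $\|z_i\|^2=\|z_i'\|^2=\rho_i$. Lemma \ref{l3} therefore yields \eqref{link} for $\Sigma$ and $\Sigma'=\hat\Sigma/\bar t^2$.

Lemma \ref{l5} with $A=e_1e_1^\T/\max(1,\bar t^{-2})$ gives $|\bar t^{-2}-1|\lesssim\eta\max(1,\bar t^{-2})$. For small $c$ it follows that $\bar t^{-2}=1+O(\eta)$ and $R_\N(\Sigma')\le4R$.

\textbf{\emph{Step III. Apply duality.}}
Let $A\ne0$ be symmetric. Put $M=\Sigma^{1/2}A\Sigma^{1/2}$, $M'=\Sigma'^{1/2}A\Sigma'^{1/2}$, and
\[
s_0=\|M\|_F+|\tr M|+4R\,\N^*(A)/\eta,\qquad s=s_0+\|M'\|_F+|\tr M'| .
\]
Then $M/s\in\cM(\Sigma)$ and $M'/s\in\cM(\Sigma')$. Lemma \ref{l5} gives
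\[
|\tr M'-\tr M|\lesssim\eta s,\qquad\|M'\|_F\lesssim\|M\|_F+\sqrt\eta\,s .
\]
Hence $s\le Cs_0+C\sqrt\eta\,s$, and so $s\lesssim s_0$ when $c$ is small. We have shown that, for every symmetric $A$,
\[
\tr\{A(\Sigma'-\Sigma)\}\le C\eta|\tr(A\Sigma)|+C\eta\|\Sigma^{1/2}A\Sigma^{1/2}\|_F+CR\,\N^*(A).
\]
The right side is the support function of the compact convex set
\[
\{a\Sigma+\Sigma^{1/2}F\Sigma^{1/2}+E:\ |a|\le C\eta,\ \|F\|_F\le C\eta,\ \N(E)\le CR\}.
\]
So $\Sigma'-\Sigma$ belongs to this set. Dividing by $1+a$ proves Theorem \ref{t1} with $\kappa=\bar t^{-2}/(1+a)$.

The first claim of Corollary \ref{c2} is the triangle inequality. For both the spectral and the Frobenius norm, $\omega_\N(\Sigma)=\|\Sigma\|_2$. For the spectral norm, $R_\N(\Sigma)\lesssim\|\Sigma\|_2\{\sqrt{r(\Sigma)/n}+r(\Sigma)/n\}$ by \citet{KL17}. For the Frobenius norm, $R_\N(\Sigma)^2\le\{(\tr\Sigma)^2+\|\Sigma\|_F^2\}/n$.
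\end{proof}

\subsection{Proof of Proposition \ref{p3}}
\begin{proof}
The Kullback--Leibler divergence of the second law from the first is $\{\tr F-\log\det(I+F)\}/2\le\|F\|_F^2/2$. By Pinsker's inequality their total variation distance is at most $\eps/4$. Couple the two samples so that each pair of observations differs with probability at most $\eps/4$. By Markov's inequality, at most $2\eps n$ pairs differ with probability at least $3/4$. On this event the adversary replaces the first sample by the second.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Since $m_d\ge1/C_0$, the hypothesis makes $w_n$ and $\eta=2\eps+\sqrt2w_n$ small, and $\eta\lesssim\eps+m_dw_n^{1-v}$. The diagonal of $\Sigma_0$ is bounded, so Bernstein's inequality and a union bound give $R_\N(\Sigma_0)\lesssim w_n$ for the entrywise norm. Apply Theorem \ref{t1} with scatter matrix $\Sigma_0$. We have
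\[
|\tr(\Sigma_0F)+\tr E|\le\|\Sigma_0\|_F\|F\|_F+d\|E\|_{\max}\lesssim d\eta .
\]
So $\hat\Sigma_0$ satisfies the hypothesis of Lemma \ref{l6}. Choose $C_1$ so that $\tau\ge\|E_1\|_{\max}$. Lemma \ref{l7} with $H=b\Sigma_{0u}$, together with $|b-1|\lesssim\eta$, gives the bound for $\hat\Sigma_{0u}^\tau$. In particular this matrix is well conditioned, and its inverse satisfies the same bound.

Write $\Sigma_0=\Gamma\Lambda\Gamma^\T+\Sigma_{0u}$, with $\Gamma$ from Lemma \ref{l6} and $\Lambda\succ0$, so that $\|\Lambda^{-1}\|_2\lesssim1/d$. Define
\[
\mathcal W(V,\Gamma,\Omega)=V-V\Gamma(\Omega+\Gamma^\T V\Gamma)^{-1}\Gamma^\T V .
\]
By the Woodbury formula, $V_0=\mathcal W(V_{0u},\Gamma,\Lambda^{-1})$ and $(\hat\Sigma_0^\tau)^{-1}=\mathcal W\{(\hat\Sigma_{0u}^\tau)^{-1},\hat\Gamma,\hat\Lambda^{-1}\}$. The map $\mathcal W$ is Lipschitz in spectral norm on the set where $cI\preceq V\preceq CI$, $\Gamma^\T\Gamma=I$ and $\Omega\succeq0$, because the inverted matrix is at least $cI$ there. Since $1/d\le w_n$, the bound for the inverse follows.

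For the last bound, use $S$ and $\hat L$ from the proof of Lemma \ref{l6}. We have
\[
\|\Sigma_0^{-1/2}S\|_2\le\|(I+F)\Sigma_0^{1/2}\|_2+C\|E\|_2\lesssim\sqrt d+dw_n\lesssim dw_n .
\]
Thus $\hat L=S\hat L^+S$ satisfies $\|\Sigma_0^{-1/2}\hat L\Sigma_0^{-1/2}\|_2\lesssim dw_n^2$. It has rank $m$, so $\|b\hat L\|_{\Sigma_0}\lesssim d^{1/2}w_n^2$. Also $\|\Gamma\Lambda\Gamma^\T\|_{\Sigma_0}\le\sqrt{m/d}\lesssim d^{1/2}w_n^2$, and $\|\hat\Sigma_{0u}^\tau-\Sigma_{0u}\|_{\Sigma_0}\lesssim\|\hat\Sigma_{0u}^\tau-\Sigma_{0u}\|_2$. Adding these three bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}
\begin{proof}
Since $M_d$ is bounded below, Lemma \ref{l6} applies as in the previous proof. Put $V_*=V_{0u}/b$, so that $\|V_*\|_\infty\le2C_0$. We have $\hat\Sigma_{0u}V_*-I-F_1V_*=E_1V_*$. So the pair $(V_*,F_1V_*)$ is feasible in \eqref{clime}, and $\|\tilde G\|_F\lesssim\eta$. With $E_2=\hat\Sigma_{0u}\tilde V-I-\tilde G$,
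\[
\tilde V-V_*=V_*(b\Sigma_{0u}\tilde V-I)=V_*(\tilde G-F_1\tilde V)+V_*(E_2-E_1\tilde V).
\]
The first term has Frobenius norm $O(\eta)$. The second has entries at most $2C_0(2C_0\tau+2C_0\tau)=\tau'$ in absolute value. Lemma \ref{l7} with $H=V_*$ gives the bound for $\hat V_{0u}$. The Lipschitz property of $\mathcal W$ gives the bound for $\hat V_0$.
\end{proof}

\subsection{Proof of Theorem \ref{t6}}
\begin{proof}
Let the columns of $B$ be the indicators of $m$ disjoint sets of size $\lfloor d/(2m)\rfloor$ in the second half of the coordinates. We take $\Sigma_u=I+H$, where $H$ has zero diagonal, is supported on the first half, and satisfies $\|H\|_\infty\le1/2$. Assumption \ref{a2} then holds. Also $\tr\Sigma/d\ge1$ is a known constant, so it suffices to bound from below the error in estimating $(I+H)^{-1}$. It is enough to treat the two terms of the rate separately.

\textbf{\emph{Step I. The contamination term.}}
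Take $H=0$ and $H=(\eps/3)(e_1e_2^\T+e_2e_1^\T)$. Both have $m_d\le2$, and the two inverses differ by at least $\eps/3$ in spectral norm. By Proposition \ref{p3}, every estimator has error at least $\eps/6$ with probability at least $3/8$ under one of the two models.

\textbf{\emph{Step II. The sparsity term.}}
We adapt the construction of \citet{CZ12} and use no contamination. Put
\[
a=w_n/8,\qquad \ell=\lfloor(s-1)a^{-v}/2\rfloor,\qquad q=\lfloor d/(4\ell)\rfloor,\qquad r=\ell q .
\]
The hypotheses give $1\le\ell\le4d^{1/3}$ and $sw_n^{1-v}/48\le\ell a\le1/100$.

Split $[r]$ into $\ell$ groups of size $q$. Consider the tuples $(J_1,\dots,J_r)$ in which each $J_j\subset[r]$ has exactly one element in every group, and no element is used more than $2\ell$ times. Draw such a tuple uniformly, and independently draw $\gamma$ uniformly from $\{0,1\}^r$. Let $\Theta$ have rows $a\gamma_j\mathbf 1_{J_j}^\T$. On the first $2r$ coordinates put
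\[
H=\begin{pmatrix}0&\Theta\\ \Theta^\T&0\end{pmatrix}.
\]
Then $m_d\le1+2\ell a^v\le s$ and $\|H\|_\infty\le2\ell a$.

Fix $j$ and condition on $(J_i,\gamma_i)$ for all $i\ne j$. In each group at most $q/2$ elements are already used $2\ell$ times. So the elements of $J_j$ are independent, and each is uniform on at least $q/2$ values. Let $I+H_*$ be the covariance matrix of the other $2r-1$ coordinates, which does not depend on $(J_j,\gamma_j)$. We regard $\mathbf 1_J$ as a vector in those coordinates. Let $\mathcal L_J$ be the likelihood ratio of the case $\gamma_j=1$, $J_j=J$ against the case $\gamma_j=0$. Gaussian integration under $\gamma_j=0$ gives
\[
\E(\mathcal L_J\mathcal L_{J'})=\{1-a^2\mathbf 1_J^\T(I+H_*)^{-1}\mathbf 1_{J'}\}^{-2n}.
\]
The vector $(I+H_*)^{-1}\mathbf 1_{J'}$ is bounded entrywise in absolute value by $u=\sum_{i\ge0}H_*^i\mathbf 1_{J'}$. The entries of $u$ lie in $[0,2]$ and sum to at most $2\ell$. Since $2\ell a^2\le1/2$, the last display is at most $\exp(4na^2\sum_{i\in J}u_i)$. By convexity, $e^{4na^2u_i}\le1+u_ie^{8na^2}/2$, and $e^{8na^2}=d^{1/8}$. Averaging over $J$, one group at a time, bounds the second moment of the mixture likelihood ratio by $\exp(2\ell d^{1/8}/q)$. This is at most $2$ for large $d$. Hence the conditional laws of the data given $\gamma_j=0$ and given $\gamma_j=1$ are within $1/2$ in total variation.

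It follows that any estimate of $\gamma_j$ is wrong with probability at least $1/4$. Therefore any estimate $\hat\gamma$ of $\gamma$ has at least $r/8$ wrong coordinates with probability at least $1/7$.

Given an estimate of $(I+H)^{-1}$ with spectral error $\mathcal E$, let $-\hat\Theta$ be its block in the position of $\Theta$. As $\|(I+H)^{-1}-I+H\|_2\le8(\ell a)^2$, we have $\|\hat\Theta-\Theta\|_2\le\mathcal E+8(\ell a)^2$. Since $\Theta\mathbf 1=\ell a\gamma$, define $\hat\gamma$ by rounding $\hat\Theta\mathbf 1/(\ell a)$. It has at most $4r\|\hat\Theta-\Theta\|_2^2/(\ell a)^2$ wrong coordinates. So, with probability at least $1/7$ under the prior,
\[
\mathcal E\ge\frac{\ell a}{\sqrt{32}}-8(\ell a)^2\ge0.09\,\ell a\ge c\,sw_n^{1-v}.
\]
The same then holds for at least one matrix in the support of the prior.
\end{proof}

\end{document}
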